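# Tight Query Bounds for Sequential and Batch Classification-Based Optimization with Box Sublevel Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification-based optimizers such as RACOS and SRACOS model the sublevel sets of the objective by axis-parallel boxes. SRACOS updates its model after every query and reuses historical solutions, but its analysis gives only conditional upper bounds, which cannot tell how much either change can gain. In this paper, we study the case in which the box model is exact: plateau-free functions on $[0,1]^n$ whose sublevel sets are boxes, with a target of volume at least $2^{-L}$, where $L\ge n$. For rank-based algorithms with batch size $m\le 2^L$ and success probability $1/2$, we prove that the minimax query complexity is
$$\Theta\left(L\left(\frac{\log n}{(\log\log n)^2}+\frac{m}{\log 2m}\right)\right).$$
The lower bound holds even for convex functions. Thus, on this class, sequential updates gain only a constant factor over batches of size $\log n/\log\log n$. A long history, however, is necessary. An algorithm that compares each query with only $r$ stored solutions needs $\Omega(L\log n/\log 2r)$ queries.

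## Introduction

Many derivative-free methods alternate between learning a region of good solutions and sampling from it. In RACOS (Yu, Qian, and Hu 2016), this region is an axis-parallel box, and the training data are renewed after each batch. Motivated by direct policy search, Hu, Qian, and Yu (2017) proposed SRACOS, which updates after every query using an archive of historical solutions. They bounded its query complexity and gave a condition under which their bound improves on the batch-mode bound.

These bounds, and their revision by Han et al. (2025), depend on the quality of the learned classifiers and leave open what it costs to obtain good ones. With a perfect classifier, the method becomes pure adaptive search (Zabinsky and Smith 1992), which reaches a target of volume $2^{-L}$ in $O(L)$ queries. Hashimoto, Yadlowsky, and Duchi (2018) do account for learning when the hypothesis space contains the sublevel sets. Their batches are at least as large as its VC dimension, which is $2n$ for boxes.

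Known lower bounds do not settle the question. Counting the outcomes of comparisons limits the convergence rate and the parallel speed-up (Teytaud and Gelly 2006; Fournier and Teytaud 2011), but gives at most order $L$ in sequential mode. The closest results concern LeadingOnes on $\{0,1\}^n$, whose superlevel sets are nested subcubes, with $L=n$. Its randomized complexity is $\Theta(n\log\log n)$ (Afshani et al. 2019), although elitist algorithms that remember only one point need $\Omega(n^2)$ queries (Doerr and Lengler 2018). Learning fixed boxes from labels (Black et al. 2026) is a different problem.

In this paper, we determine the rank-based query complexity for box sublevel sets, simultaneously in the dimension, the target volume and the batch size. The sequential cost of halving the volume is $\log n/(\log\log n)^2$, exponentially more than the $\log\log n$ that the Boolean case suggests. The lower bound allows any classifier, sampler and replacing strategy, and a new batch-mode algorithm attains it. We also show that no archive of size polylogarithmic in $n$ suffices for this rate.

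The following sections give the background, the algorithm with the main results, and the conclusion. All proofs are in the appendix.

## Background

Let $X=[0,1]^n$, and let $|D|$ denote the volume of $D\subseteq X$. Logarithms are to base 2. Fix $\epsilon>0$. For a function $f:X\to\mathbb R$ with a minimizer $x^*$, the *target* is $D_\epsilon=\{x:f(x)\le f(x^*)+\epsilon\}$. A *box* is a product of intervals.

**DEFINITION 1** (Box class)
The class $\mathcal B(n,L)$ consists of the functions $f$ that attain their minimum and satisfy three conditions:

1. Every set $\{f\le\alpha\}$ is a box.
2. Every set $\{f=\alpha\}$ with $\alpha>f(x^*)$ has volume zero.
3. $|D_\epsilon|\ge2^{-L}$.

A *rank-based algorithm with batch size $m$* works in rounds. In each round it chooses $m$ queries, possibly at random, and then learns the order, with ties, of the values of all its queries so far. It is *sequential* if $m=1$.

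A sequential algorithm has *archive size $r$* if it learns only the rank of each new query among at most $r$ stored queries. It then keeps at most $r$ of the stored and new points. It may still remember all past positions and answers. RACOS is rank-based, and SRACOS has archive size equal to the total size of its positive and negative sets.

**DEFINITION 2** (Minimax query complexity)
$Q_m(n,L)$ is the least $T$ such that some rank-based algorithm with batch size $m$ queries a point of $D_\epsilon$ within a budget of $T$ queries, with probability at least $1/2$, for every $f\in\mathcal B(n,L)$.

This is the minimax form of the $(\epsilon,\delta)$-query complexity used by Hu, Qian, and Yu (2017), at $\delta=1/2$.

## Optimization with Box Sublevel Sets

### Algorithm

Every $f\in\mathcal B(n,L)$ can be written as $f(x)=\max_i g_i(x_i)$, where each $g_i$ is quasiconvex, meaning that its sublevel sets are intervals. We first perturb the domain slightly to remove ties. Both facts are proved in Lemma 1.

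Call a box *valid* if it contains every point that is at least as good as the best query so far. Quasiconvexity gives the following *cut rule*: if $y$ has been queried and $g_i(u)>f(y)$, then a valid box remains valid when it is cut at $x_i=u$ and the side of $y$ is kept. The condition $g_i(u)>f(y)$ holds exactly when replacing $y_i$ by $u$ makes $y$ worse, so one query tests it.

The expensive part is finding which coordinate to cut. Our algorithm, grouped coordinate shrinking (GCOS), moves coordinates in random groups and identifies them as late as possible. Postponing identification and resolving many coordinates together is an idea of Doerr and Winzen (2012) and Afshani et al. (2019). Tying coordinates by hashing also appears in Nayebi, Munteanu, and Poloczek (2019). The new difficulty is that a continuous coordinate can use up its grid, and must then be identified at once.

For a large absolute constant $M_0$, set
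$$M=\max\left\{m,\left\lceil\tfrac{\log n}{\log\log n}\right\rceil,M_0\right\},\quad h=\lfloor M^{1/8}\rfloor,\quad K=2^{\lceil\sqrt M\rceil},\quad J=h^2K.$$
A *grid* on an interval consists of the $h$ interior points, numbered $1,\dots,h$, that divide it into $h+1$ equal cells. A sample *uses* the pair $(G,a)$ if every coordinate in the group $G$ is at number $a$ of its own grid. GCOS starts from the whole domain and repeats Algorithm 1.

**Algorithm 1** One phase of GCOS

**Input:** A valid box $P$.

**Procedure:**

1. Let $P'=P$, and put a grid on each side of $P'$.
2. Assign the coordinates independently and uniformly to $K^6$ buckets. The nonempty buckets are the groups. Declare all pairs $(G,a)$ *alive*.
3. Repeat the following *step* $K$ times.
   - (a) Query $M$ samples. Each sample uses, independently for each group, a uniformly random alive pair. Let $y$ be the best such sample in the phase so far.
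   - (b) Let $\mu(G,a)$ be the least value among this step's samples that use $(G,a)$.
   - (c) Delete alive pairs in decreasing order of $\mu$. Stop when the product of the groups' alive counts has dropped by a factor of at least $h$ in this step, or when some group has one alive pair left. For each deleted pair, keep a sample attaining $\mu$ as its *marker*.
   - (d) If a group $G$ has one alive pair left, let $i=\texttt{Split}(G)$. Shrink side $i$ of $P'$ to the two cells adjacent to the remaining point. Give $i$ its own group and a fresh, fully alive grid. Revive all pairs of $G\setminus\{i\}$, if it is nonempty.
4. Call a group *pending* if it currently has a deleted pair. Use `Decode` to find one coordinate in each pending group. Shrink that side of $P'$ to the cells adjacent to the group's alive numbers.
5. Return $P'$ if $y\in P'$ and every new endpoint $u$, on side $i$, passes the test $g_i(u)>f(y)$. Otherwise return $P$.

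The phase also returns $P$ if an instruction cannot be carried out, for example if an alive pair has no sample.

`Split` gives the members of $G$ distinct words of length $\lceil\log n/\log(h-1)\rceil$ over the $h-1$ deleted numbers. Its $j$-th query equals $y$ outside $G$ and puts each member at the number given by its $j$-th letter. The markers with which these queries tie spell a word, and the owner of that word is returned.

`Decode` fixes one deleted pair $(G,a_G)$ for each pending group. With $t=\lceil\log n/\log J\rceil+2$, it makes $100J(t+\log K)$ independent tests. A test selects each member of each pending group $G$ independently with probability $1/J$ and moves it to number $a_G$. All other coordinates stay as in $y$. For each $G$, it returns the member that was selected in every test that tied with the marker of $(G,a_G)$.

All these operations need only ranks.

### Query complexity

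Throughout, $L\ge n\ge16$ and all implicit constants are absolute.

**THEOREM 1**
*For $1\le m\le2^L$,*
$$Q_m(n,L)=\Theta\left(L\left(\frac{\log n}{(\log\log n)^2}+\frac m{\log2m}\right)\right).$$
*GCOS attains the upper bound. The lower bound holds even for the convex piecewise-linear members of $\mathcal B(n,L)$.*

The second term of the lower bound is the classical cost of one-dimensional block search (Avriel and Wilde 1966; Karp and Miranker 1968). The first term and the matching algorithm are our contribution. The first term shows that the $O(L)$ rate of a perfect classifier cannot be reached from ranks, even when the hypothesis space contains every sublevel set.

Informally, the two factors of $\log\log n$ have different causes. The ranks of $q$ queries carry about $q\log q$ bits, so identifying one coordinate takes about $\log n/\log\log n$ queries. To force an identification, the hard function pushes that coordinate to within $1/\mathrm{polylog}\,n$ of the boundary. This uses up about $\log\log n$ of the $L$ available halvings.

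Theorem 1 determines the gain of sequential mode on this class:
$$\frac{Q_m(n,L)}{Q_1(n,L)}=\Theta\left(1+\frac{m(\log\log n)^2}{\log(2m)\log n}\right).$$
The gain is bounded exactly when $m=O(\log n/\log\log n)$. We next consider the reuse of historical solutions.

**THEOREM 2**
*Every algorithm with archive size $r\ge1$ needs $\Omega(L\log n/\log2r)$ queries to succeed with probability $1/2$ on all convex members of $\mathcal B(n,L)$. Archive size one suffices for $O(L\log n)$ queries on all of $\mathcal B(n,L)$.*

Hence an unlimited history gains a factor $\Theta((\log\log n)^2)$ over a bounded archive. The optimal rate requires $r\ge2^{\Omega((\log\log n)^2)}$, so no replacing strategy makes SRACOS optimal with a polylogarithmic archive. For $m=1$, GCOS compares only queries from the same phase, so it needs archive size $O(KM)=2^{O(\sqrt{\log n})}$.

Finally, exact values do not help an algorithm whose queries have finite precision.

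**THEOREM 3**
*The lower bound of Theorem 1 on $\mathcal B(n,L)$ also holds for algorithms that observe exact values, provided that their queries lie in a finite set, of any size, fixed in advance.*

## Conclusion

In this paper, we determined the rank-based query complexity of functions with box sublevel sets. On this class, the optimal rate requires a long history but does not require an update after every query. These are worst-case asymptotic results, so they do not conflict with the empirical advantage of SRACOS over RACOS. Three questions remain open: the rate when $n$ is much larger than $L$, the smallest archive that achieves the optimal rate, and the power of exact values with queries of unlimited precision.

## Appendix

### Proof of the upper bound in Theorem 1

**LEMMA 1**
*After a random rescaling of the domain, we may assume that $f(x)=\max_i g_i(x_i)$ with quasiconvex $g_i$, that the target is a sublevel set of volume at least $2^{-L-1}$, and that the numbers $g_i(u)$, over all $i$ and all rational $u$, are distinct.*

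*Proof.* Let $g_i(u)$ be the value of $f$ at $x^*$ with coordinate $i$ replaced by $u$. For $\alpha\ge f(x^*)$, the box $\{f\le\alpha\}$ contains $x^*$, so its $i$-th side is $\{g_i\le\alpha\}$. This gives the representation.

Suppose that $g_i=\alpha>f(x^*)+\epsilon$ on a set of positive measure. Then $f=\alpha$ on the product of this set with the other sides of $D_\epsilon$, contrary to Definition 1.

On the $i$-th side of $D_\epsilon$, redefine $g_i(u)=f(x^*)+\epsilon u$. This preserves quasiconvexity and all values of $f$ outside the target, so it does not change the time of the first hit. The original target is still a sublevel set, and all level sets of each $g_i$ are now null.

The algorithm trims each end of each side of $X$ by an independent uniform amount in $[0,2^{-L}/(4n)]$ and rescales the result to $[0,1]^n$. The target loses volume at most $2^{-L-1}$. For distinct pairs $(i,u)$ and $(j,w)$, the two corresponding original positions have a joint density. By Fubini's theorem, their values differ almost surely. There are only countably many rational pairs. ∎

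All boxes and queries of GCOS have rational coordinates in the rescaled domain. If a valid box has volume below $2^{-L-1}$, then the target has been hit, since otherwise the box would contain it.

We compare a phase with a deterministic *reference process* that knows the $g_i$. It starts from $P$ with a fully alive grid on each side. A *deletion* removes the alive point $(i,u)$ with the largest value $g_i(u)$. By quasiconvexity and distinctness, $u$ is the first or last alive point of its grid. Side $i$ is cut at $u$, keeping the other alive points.

A *reference step* makes deletions until the product of the alive counts has dropped by a factor of at least $h$, or some coordinate has one alive point left. In the latter case the coordinate is *exhausted*, and it receives a fresh grid at the end of the step. The process runs for $K$ steps.

**LEMMA 2**
*A reference step makes at most $h^2$ deletions, which divide the product of the alive counts by at most $2h$. The first $s$ steps divide the volume by at least $h^{s/4}$.*

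*Proof.* A deletion from a grid with $a\ge2$ alive points divides the product by $a/(a-1)\in[e^{1/h},2]$. Thus a step makes at most $h\ln h+1\le h^2$ deletions, with total factor at most $2h$.

Among the first $s$ steps, at least half reach the factor $h$ or at least half exhaust a grid. The deletions from one exhausted grid have total factor $h$. In both cases, the factors of all deletions multiply to at least $h^{s/2}$. Finally, each deletion divides the volume by $(a+1)/a$, which is at least $\sqrt{a/(a-1)}$ for $a\ge2$. ∎

Call a phase *good* if the reference box is valid at the end of every step and the phase returns the final reference box.

**LEMMA 3**
*Every phase returns a valid sub-box of $P$. Each step costs $O(M)$ queries, and lines 4 and 5 cost $O(KM)$. Given the past, a phase is good with probability at least $1-4K^{-2}$.*

*Proof.* Validity follows from line 5 and the cut rule.

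Since $\log n=O(M\log M)$, `Split` costs $O(M)$. `Decode` costs $O(h^2K\sqrt M\log M)=O(KM)$. At most $J$ pairs are deleted, so line 5 costs at most $2J$. Each of these sets of queries, like the samples of a step, is chosen nonadaptively. Padding them to multiples of $m\le M$ preserves the bounds.

Call a coordinate *active* if the reference process deletes one of its points. There are at most $J\le K^2$ active coordinates, and they do not depend on the randomness of the phase. Except with probability $J^2/K^6\le K^{-2}$, they lie in distinct buckets. Assume this.

We prove by induction that, at the start of each step:

- the algorithm has the same grids as the reference process;
- a group with an active member has the same alive numbers as that member;
- every other group has all numbers alive.

*Sampling.* For an alive pair $(G,a)$, let $v(G,a)$ be the largest value $g_i$ of a member of $G$ at number $a$. By the induction hypothesis, the alive pairs partition the alive points of the reference process. The points deleted in this reference step lie in distinct pairs, which we call *doomed*. The doomed pairs have the largest values of $v$, in the order of deletion, and these values equal the deleted values.

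Call a sample *clean* for $(G,a)$ if it uses this pair and uses no doomed pair in another group. By Lemma 2, each sample is clean for a given alive pair with probability at least $1/(2h^2)$. There are at most $K^6+K$ groups. Summed over the steps, the probability that some pair has no clean sample is at most
$$Kh(K^6+K)\,e^{-M/(2h^2)}\le K^{-2},$$
because $M/h^2\ge M^{3/4}$ and $M_0$ is large.

If every pair has a clean sample, then $\mu=v$ on the doomed pairs, and every other pair has $\mu$ below all doomed values. So line 3(c) deletes exactly the doomed pairs, and each marker has the corresponding deleted value.

Call a number *low* if it is smaller than every value deleted so far in the phase. The best sample of each step is better than all values deleted in that step, so $f(y)$ is low. All grid values of inactive coordinates are also low, since those points were alive at every deletion.

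*Splitting.* In a query of `Split`, the active member of $G$ contributes a deleted value, and every other coordinate contributes a low value. The query therefore ties with the marker of the active member's letter, and with no other marker. Thus `Split` returns the active member, and line 3(d) restores the induction hypothesis.

*Decoding.* Every pending group has an active member. A test ties with the marker of $(G,a_G)$ exactly when it selects the active member of $G$ and selects no active member of a group with a larger marker. This has probability at least $J^{-1}(1-1/J)^{J-1}\ge1/(eJ)$. By a Chernoff bound and a union bound, every pending group has at least $t$ ties, except with probability $K^{-2}$.

The ties are independent of the selections of inactive coordinates. Hence the probability that some inactive coordinate is selected in all of its group's ties, when there are at least $t$, is at most $nJ^{-t}\le K^{-2}$. Outside these events, $P'$ is the final reference box.

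*Checking.* When $(i,u)$ is deleted, the retained side contains a point with a smaller value. The interval $\{g_i<g_i(u)\}$ therefore lies on that side. Since $f(y)$ is low, the reference box contains $P\cap\{f\le f(y)\}$ after every step. So it is valid and contains $y$. Every new endpoint is a deleted point, so line 5 accepts. ∎

By Lemmas 2 and 3, the target is hit once good phases have completed
$$s^*=\lfloor4(L+1)/\log h\rfloor+1$$
steps in total. We have $s^*=O(L/\log M)$ because $\log M=O(L)$. Charging lines 4 and 5 to the preceding $K$ steps, these steps cost $O(s^*M)$ queries.

The expected number of other phases before the $s^*$-th good phase is $O(s^*K^{-2})$, and each costs $O(KM)$. The expected total cost is therefore
$$O\left(\frac{LM}{\log M}\right)=O\left(L\left(\frac{\log n}{(\log\log n)^2}+\frac m{\log2m}\right)\right).$$
Markov's inequality completes the proof. ∎

### Proof of the lower bound in Theorem 1

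A *list* is a sequence of constraints $\ell_1(x)\le0,\dots,\ell_N(x)\le0$, each with $\ell_j(x)=\pm(x_i-c)$ for some $i$ and $c$. A point *stops* at the first constraint that it violates, and is *feasible* if it violates none.

A list orders the points as follows. Feasible points are best and tie with each other. Among the rest, stopping later is better, and among points that stop at $j$, a smaller $\ell_j$ is better.

A finitely supported distribution on lists is *$T$-hard* for a type of algorithm if every deterministic algorithm of that type, given ranks in this order, queries a feasible point within $T$ queries with probability at most $1/4$.

**LEMMA 4**
*Suppose that a $T$-hard distribution has feasible volume always at least $2^{-L}$. Then, for every randomized algorithm of that type, some convex piecewise-linear $f\in\mathcal B(n,L)$ makes its success probability within $T$ queries less than $1/2$.*

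*Proof.* For a list and $A>1$, put
$$f_A(x)=\max\Big\{0,\ \max_j A^{N+1-j}\ell_j(x)\Big\}.$$
This function is convex and belongs to $\mathcal B(n,L)$. If $x$ stops at $j$, then $f_A(x)=A^{N+1-j}\ell_j(x)$ for all large $A$. On any finite set of points, $f_A$ therefore eventually induces the order of the list and exceeds $\epsilon$ at the infeasible points.

Fix the list and the random seed. For all large $A$, the first $T$ queries on $f_A$ are those made on the list, and they hit the target exactly when one is feasible. By dominated convergence, the average success probability on $f_A$ tends to a limit of at most $1/4$. ∎

**LEMMA 5**
*Consider sequential algorithms, with or without a given archive size. Suppose that a finitely supported distribution has feasible volume always at least $2^{-w}$, where $0<w\le L$. Suppose also that every deterministic algorithm finds a feasible point within $T\ge1$ queries with probability at most $1/8$. Then there is an $\Omega(LT/w)$-hard distribution with feasible volume always at least $2^{-L}$.*

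*Proof.* Concatenate $E=\lfloor L/w\rfloor$ independent copies, rescaling each to the feasible box of the preceding ones. Let $\tau_e$ be the time of the first query that satisfies the first $e$ copies, with $\tau_0=1$.

Condition on the first $e-1$ copies. Points outside their feasible box have a known order and are worse than all points inside. Omitting the outside queries gives an algorithm of the same type for copy $e$, whose first query is made at time $\tau_{e-1}$. Hence the probability that $\tau_{e-1}$ is finite and $\tau_e-\tau_{e-1}<T$ is at most $1/8$.

If $\tau_E\le ET/2$, at least half of the $E$ gaps are shorter than $T$. By Markov's inequality, this has probability at most $1/4$. ∎

The next lemma is the main construction. Let $\sigma_1,\dots,\sigma_n\in\{0,1\}$ be independent uniform *signs*, and put $d_i(x)=|x_i-\sigma_i|$.

**LEMMA 6**
*For large $n$, set*
$$\eta=(\log n)^{-3},\qquad k=\lfloor\eta n\rfloor,\qquad q=\left\lfloor\frac{\log n}{4\log\log n}\right\rfloor.$$
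*The hypothesis of Lemma 5 holds for unrestricted sequential rank-based algorithms, with $w=O(k\log\log n)$ and $T=\lfloor kq/2\rfloor$.*

*Proof.* Draw $I_1,\dots,I_k$ uniformly from $\{1,\dots,n\}$, independently of each other and of the signs. The list consists of $n$ *guards* followed by $k$ *stages*:
$$d_i(x)\le1-2\eta\quad(i=1,\dots,n),\qquad d_{I_j}(x)\le\eta\quad(j=1,\dots,k).$$
The feasible volume is at least $(1-2\eta)^n\eta^k=2^{-w}$, where $w=O(k\log\log n)$. In particular, $w\le n\le L$ for large $n$.

Let $S(x)=\{i:x_i\notin[2\eta,1-2\eta]\}$. If $i\notin S(x)$, guard $i$ holds for both values of $\sigma_i$. If $i\in S(x)$, it holds for exactly one. Passing stage $j$ requires $I_j\in S(x)$.

*Each query exposes few signs.* Process a query $x$ by scanning the list until it stops. Expose $\sigma_i$ on meeting guard $i$ with $i\in S(x)$, and expose $\sigma_{I_j}$ on meeting stage $j$. Conditioned on $I_1,\dots,I_k$, the exposed signs determine all answers, so the unexposed signs remain independent and uniform.

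Each sign newly exposed at a guard ends the scan with probability $1/2$. If all guards hold, all signs in $S(x)$ have been exposed. The stages then expose at most one new sign, because a stage with $I_j\notin S(x)$ ends the scan.

Put $s=\lceil3\log n\rceil+1$, and let $\mathcal E$ be the event that each of the first $T$ queries exposes at most $s$ new signs. Then
$$\Pr(\mathcal E^c)\le T2^{-(s-1)}=o(1).$$

*Few stages are passed quickly.* For $0\le j\le k$, let $t_j$ be the time of the first query that satisfies all guards and the first $j$ stages. Call stage $j\ge1$ *quick* if $t_j\le T$ and $t_j-t_{j-1}<q$.

Now condition instead on all signs and on $I_1,\dots,I_{j-1}$, so that $I_j$ is uniform. This conditioning determines $t_{j-1}$, which we may assume is at most $T$. It also determines the query at that time and the set $R$ of coordinates whose signs were exposed before it.

From time $t_{j-1}$ until just before $t_j$, every query stops at or before stage $j$. If it stops before stage $j$, its answer is determined by the conditioning and the earlier answers. Otherwise, the only unknown is its rank among the earlier queries that stopped at stage $j$. All of those were made at time $t_{j-1}$ or later.

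The first $q$ queries from time $t_{j-1}$ on therefore follow a fixed decision tree of degree at most $2q$ until stage $j$ is passed. So the conditioning determines a set $Y$ of at most $(2q)^q\le n^{1/4}$ points that contains query $t_j$ whenever stage $j$ is quick.

Suppose that $\mathcal E$ holds and stage $j$ is quick, and let $x$ be query $t_j$. Then $\#R\le Ts$. Since $x$ passes all guards, all signs in $S(x)$ are exposed by time $t_j$, so $\#(S(x)\setminus R)\le qs$. Consequently, $I_j$ belongs to
$$R\ \cup\ \bigcup\{S(z):z\in Y,\ \#(S(z)\setminus R)\le qs\}.$$
This set is determined by the conditioning. When $\#R\le Ts$, its size is at most $(T+qn^{1/4})s=o(n)$. Hence, uniformly in $j$,
$$\Pr(\mathcal E\text{ and stage }j\text{ is quick})=o(1).$$

If $t_k\le T$, at least $k/2$ stages are quick. Markov's inequality and the bound on $\Pr(\mathcal E^c)$ give $\Pr(t_k\le T)=o(1)$. ∎

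For completeness, we include a randomized form of the block-search bound.

**LEMMA 7**
*Let $E=\lfloor L/\log4m\rfloor$. For batch size $m$, there is an $m\lfloor E/8\rfloor$-hard distribution with feasible volume always at least $2^{-L}$.*

*Proof.* Assume $E\ge8$, since otherwise the claim is trivial. Construct intervals $[0,1]=U_0\supset\dots\supset U_E$ by dividing each into $4m$ equal parts and choosing an odd-numbered closed part uniformly. List the constraints $x_1\in U_e$ in order.

Let $Z_t$ be the largest $e\le E$ such that some query in the first $t$ rounds has $x_1\in U_{e-1}$, with $Z_0=0$. Answering these rounds exposes only $U_1,\dots,U_{Z_t}$.

For $a\ge1$, an increase $Z_{t+1}-Z_t>a$ requires a new query with $x_1\in U_{Z_t+a}$. This has probability at most $m(2m)^{-a}$. The expected increase is thus at most $1+m/(2m-1)\le2$. Success requires $Z_t=E$, so Markov's inequality proves the claim. ∎

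By Lemmas 4 and 7, at least $\lfloor E/8\rfloor+1\ge L/(8\log4m)$ rounds are needed. This gives the second term of Theorem 1, and also the first when $n$ is bounded.

A batch algorithm can be simulated sequentially. For large $n$, Lemmas 4 to 6 therefore give the lower bound
$$\Omega\left(\frac{L\,kq}{k\log\log n}\right)=\Omega\left(\frac{L\log n}{(\log\log n)^2}\right).\qquad∎$$

### Proof of Theorem 2

*Upper bound.* Apply Lemma 1. In a valid box, query the two points at relative positions $1/3$ and $2/3$ on the main diagonal. Call the worse one $x$ and the better one $y$, and store $x$.

Exactly one coordinate $i$ has $g_i(x_i)=f(x)$. A point that agrees with $x$ on a set of coordinates, and with $y$ elsewhere, ties with $x$ exactly when that set contains $i$. Binary search finds $i$ in $\lceil\log n\rceil$ queries, and the cut rule removes a third of the box. After $O(L)$ repetitions, the target has been hit.

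*Lower bound.* Let $T=\lfloor cn\log n/\log2r\rfloor$ for a small constant $c>0$. If $n$ is bounded or $T=0$, the $\Omega(L)$ bound from Lemma 7 suffices.

Otherwise, put $\nu=\lfloor n/2\rfloor$ and $a=\lceil\nu/4\rceil$. Take a uniform permutation $\pi$ of $\{1,\dots,\nu\}$, independent of the signs, and use the LeadingOnes-type list
$$d_{\pi(j)}(x)\le1/3\qquad(j=1,\dots,\nu).$$
Its feasible volume is $3^{-\nu}\ge2^{-n}$.

Call $j$ *missed* unless the first query that satisfies constraints $1,\dots,j-1$ exists and also satisfies constraint $j$. Given $\pi$ and the signs of the earlier constraints, that query is determined, so $j$ is missed with probability at least $1/2$. Except with probability $e^{-\Omega(n)}$, at least $a$ indices are missed.

Suppose that $j_1<\dots<j_a$ are missed and that the algorithm succeeds within $T$ queries. Let $z_1,\dots,z_a$ be the queries that miss these indices, and let $z_{a+1}$ be the first feasible query. They occur in this order.

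Color a coordinate value according to whether it lies in $[0,1/3]$, $(1/3,2/3)$ or $[2/3,1]$. Let $V_b$ be the set of coordinates $i\le\nu$ for which $z_b$ is the last of these queries whose color at $i$ differs from that of $z_{a+1}$. The sets $V_1,\dots,V_a$ are disjoint, and $\pi(j_b)\in V_b$ for every $b$.

For fixed queries and indices, this last event has probability
$$\frac{(\nu-a)!}{\nu!}\prod_b\#V_b\le\left(\frac e\nu\right)^a\left(\frac\nu a\right)^a=\left(\frac ea\right)^a.$$
The order within the archive is always known, so each query has at most $2r+1$ answers. There are thus at most $(2r+1)^T$ query sequences, $2^T$ subsequences of each, and $2^\nu$ index sets. The success probability is at most
$$e^{-\Omega(n)}+(4r+2)^T\,2^\nu\,(e/a)^a=o(1)$$
when $c$ is small. Lemma 5 with $w=n$, followed by Lemma 4, completes the proof. ∎

### Proof of Theorem 3

We use the Ramsey argument of Moran, Snir, and Manber (1985). Let $Y$ be the finite query set, and fix one of the $T$-hard distributions used for Theorem 1. Describe the algorithm by the probabilities of its next batch given the history. A history is specified by its queries, the order of their values, and its set of distinct values.

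Fix $\rho>0$. For $t\le T$, color each $t$-element set of integers greater than $\epsilon$ by a table. The table lists the next-batch probabilities, rounded down to multiples of $\rho$, for all histories of length at most $T$ with that value set. There are finitely many colors.

Ramsey's theorem states that every finite coloring of the $t$-element subsets of an infinite set is constant on those of some infinite subset. Applying it for $t=1,\dots,T$ gives an infinite set $H$ on which all these colorings are constant. On histories with values in $H$, the probabilities are therefore within $\rho$ of those of a rank-based algorithm, namely the one that substitutes the smallest elements of $H$ for the values.

For each list, choose $A$ so that $f_A$ induces its order on $Y$. Choose a continuous, strictly increasing, unbounded $\varphi$ with $\varphi(0)=0$ that maps the positive values of $f_A$ on $Y$ into $H$. Then $\varphi\circ f_A\in\mathcal B(n,L)$, and all observed values lie in $H$ until a feasible point is queried. The average success probability is at most $1/4+T\rho(\#Y)^m$, which is below $1/2$ for small $\rho$. ∎
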